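\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\spl}{\mathfrak{sl}}
\newcommand{\gl}{\mathfrak{gl}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\head}[1]{\vspace{8pt}\noindent{\bf #1}\ }

\begin{document}

\title{Coordinates of the second kind for the matrix exponential:
arbitrary order and the sharp radius of convergence in $\so(n)$ and $\spl(n)$}
\author{Claude}
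\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given a matrix Lie algebra with basis $V_1,\dots,V_d$, Celledoni and Iserles
approximate $\exp(tB)$ inside the Lie group by a product of the $d$ factors
$\exp(\alpha_k(t)V_k)$, with polynomial $\alpha_k$. They reach orders up to
four in $\OO(n^3)$ operations for $n\times n$ matrices.

We treat all orders and prove convergence. For their lexicographically ordered
bases of $\so(n)$ and $\spl(n)$, the approximant of order $p$ costs
$\OO(p^2n^3)$ operations and tends to $\exp(tB)$ geometrically in $p$ whenever
$|t|\,\|B\|_2<\pi/2$. In $\so(n)$ the error is at most $4nq^{p+1}/(1-q)$, where
$q=2|t|\,\|B\|_2/\pi<1$. The constant $\pi/2$ is sharp for every $n\ge3$ and no
reordering of these bases increases it, while a poor ordering in $\spl(n)$, $n$
a power of two, reduces it to $\OO(n^{-1/4})$. A time-symmetric variant
converges for $|t|\,\|B\|_2<\pi$. For banded $B$ of fixed bandwidth, the
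factors are obtained at any fixed order in $\OO(n)$ operations.
\end{abstract}

\section{Introduction}

A Lie-group integrator advances by exponentiating elements of a matrix Lie
algebra $\g\subseteq\gl(n)$. If the exponential is replaced by something
cheaper, the replacement must still take its values in the Lie group $G$.
Diagonal Pad\'e approximants do so in quadratic groups \citep[see][]{bks}, and
so do the projected polynomials of \citet{gl} in the unitary group. On the other
hand, for $n\ge3$ the exponential is the only consistent analytic function that
maps $\spl(n)$ to $\mathrm{SL}(n)$ \citep{fs}. This has led to approximants that
are products of simple elements of $G$: low-rank splittings \citep{ci00},
coordinates of the second kind \citep{ci01} and generalized polar decompositions
\citep{zmk,iz}.

Our subject is the second of these. Let $V_1,\dots,V_d$ be an ordered basis of
$\g$ and let $B\in\g$. There are unique functions
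$g_k(t)=\sum_{m\ge1}g_{k,m}t^m$, analytic near the origin, such that
\begin{equation}\label{eq:skc}
  \e^{tB}=\e^{g_1(t)V_1}\e^{g_2(t)V_2}\cdots\e^{g_d(t)V_d}
\end{equation}
\citep{wn}. Truncating them gives the \emph{second-kind coordinates} (SKC)
approximant of order $p$,
\begin{equation}\label{eq:Fp}
  F_p(tB)=\e^{\alpha_1(t)V_1}\cdots\e^{\alpha_d(t)V_d}\in G,\qquad
  \alpha_k(t)=\sum_{m=1}^p g_{k,m}t^m .
\end{equation}
\citet{ci01} derived the order conditions, whose direct evaluation involves
$\OO(d^p)$ commutators. With sparse bases they obtained algorithms of order up
to four at a cost of $\OO(n^3)$, the most elaborate being a time-symmetric
fourth-order method in $\so(n)$ that takes $11\frac12n^3$ flops. Their analysis
concerns the limit $t\to0$. It does not say for which $t$ an increase of the
order brings $F_p(tB)$ closer to $\e^{tB}$, nor how this range depends on $n$.

The closest later work is that of \citet{om}, who invert the differential of the
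coordinate map cheaply for `admissibly ordered' Chevalley bases. Combined with a
Runge--Kutta method, this gives any fixed order for such bases. The differential
equations for the $g_k$ have been reduced to a hierarchy of Riccati equations
in $\spl(n,\mathbb C)$ by \citet{ck}, and their real singularities are familiar in
low dimension \citep{alt}. Convergence results and error bounds are available for
related expansions, such as the Magnus series \citep{casas,mn}, the BCH and
Zassenhaus formulae \citep{acr} and Sussmann's infinite product \citep{lm}. We
know of no error bound for \eqref{eq:Fp} that covers all orders with a rate
independent of the dimension, and of no determination of its radius of
convergence.

In this paper we supply both, for the bases of $\so(n)$ and $\spl(n)$ and the
orderings used by Celledoni and Iserles. Let $\|\cdot\|$ be the spectral norm and
suppose that
\begin{equation}\label{eq:q}
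  q=\frac{2|t|\,\|B\|}{\pi}<1 .
\end{equation}
Our main result (Theorems \ref{th:cost}, \ref{th:so} and \ref{th:sl}) is that,
for every $p$, the approximant $F_p(tB)$ can be computed in $\OO(p^2n^3)$ flops
and
\[
  \|F_p(tB)-\e^{tB}\|\le
  \begin{cases}
    (4n-6)\,q^{p+1}(1-q)^{-1}, & B\in\so(n),\\[2pt]
    Cnp^2q^{p+1}(1-q)^{-5}, & B\in\spl(n).
  \end{cases}
\]
Here $C$ is an absolute constant, and the second bound holds provided that its
right-hand side is at most one. Thus, for fixed $q<1$, accuracy $\varepsilon$ is
reached with $p=\OO(\log(n/\varepsilon))$ and still only $d$ exponentials. The
constant $\pi/2$ cannot be increased for any $n\ge3$, even by reordering the
basis. Its independence of $n$ is not automatic: when $n\geq4$ is a power of two,
another ordering of the same basis of $\spl(n)$ has radius at most $2n^{-1/4}$
(Theorem~\ref{th:sharp}).

The orthogonal case is the harder one. For real $t$ the coordinates are Euler
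angles, but the size of their Taylor coefficients is governed by complex $t$,
where the rotations are no longer isometries. We express the squared cosine of
each angle as a quotient of two pivots, and show that all these pivots are values
of entire functions from a single convex cone whose members have no zeros in the
disc of radius $\pi/2$.

We also give a recursion that has polynomial cost in any basis of any Lie
algebra, and dimension-independent radii for pseudo-orthogonal and split
semisimple algebras. The last two sections carry the results over to
time-symmetric approximants, where order four in $\so(n)$ now takes
$8\frac12n^3$ flops, and to banded matrices.

Throughout, additions and multiplications are counted separately and a scalar
elementary function costs $\OO(1)$ flops. Rounding errors are not considered,
and we do not claim an advantage over Pad\'e approximants where these apply.

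\section{A recursion for the coordinates of the second kind}\label{sec:rec}

We note first that, since $g_k(0)=0$, comparison of \eqref{eq:skc} with
\eqref{eq:Fp} gives
\begin{equation}\label{eq:lead}
  \e^{tB}-F_p(tB)=t^{p+1}\sum_{k=1}^d g_{k,p+1}V_k+\OO(t^{p+2}),\qquad p\ge0 .
\end{equation}

Instead of expanding the order conditions, we remove the factors of
\eqref{eq:skc} one at a time and use the arithmetic of truncated power series, as
in Taylor-series methods for ODEs. Let
\[
  Y_k=\e^{g_{k+1}V_{k+1}}\cdots\e^{g_dV_d},\qquad W_k=Y_k'Y_k^{-1}\in\g,
  \qquad k=0,1,\dots,d,
\]
so that $W_0=B$ and $W_d=0$. From $Y_k=\e^{-g_kV_k}Y_{k-1}$ we obtain
\begin{equation}\label{eq:W}
  W_k=W_{k-1}+\Delta_k-g_k'V_k,\qquad
  \Delta_k=\e^{-g_kV_k}W_{k-1}\e^{g_kV_k}-W_{k-1}.
\end{equation}
A further subscript $m$ denotes the coefficient of $t^m$. Then $\Delta_{k,0}=0$
and
\begin{equation}\label{eq:Delta}
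  \Delta_{k,m}=\sum_{r=1}^m\sum_{a=0}^{m-r}
  \left(\frac{(-g_k)^r}{r!}\right)_{\!m-a}\ad_{V_k}^r W_{k-1,a},
\end{equation}
which involves only $g_{k,1},\dots,g_{k,m}$ and $W_{k-1,0},\dots,W_{k-1,m-1}$.

Let $B=\sum_k\beta_kV_k$. The constant terms in \eqref{eq:W} give
$g_{k,1}=\beta_k$ and $W_{k,0}=\sum_{l>k}\beta_lV_l$. For $m\ge1$ put
$Z_{k,m}=\Delta_{1,m}+\dots+\Delta_{k,m}$. Summing \eqref{eq:W} and using
$W_{0,m}=W_{d,m}=0$, we find
\begin{align}
  Z_{d,m}&=(m+1)\sum_{k=1}^d g_{k,m+1}V_k,\label{eq:next}\\
  W_{k,m}&=Z_{k,m}-\Pi_kZ_{d,m},\label{eq:corr}
\end{align}
where $\Pi_k$ retains the first $k$ coordinates and annihilates the others.

The algorithm consists of \emph{sweeps} $m=1,\dots,p-1$. Sweep $m$ accumulates
$Z_{k,m}$ in a single array. At step $k$ it copies those coordinates of
$Z_{k-1,m}$ whose basis elements do not commute with $V_k$, and then adds
$\Delta_{k,m}$. At the end of the sweep \eqref{eq:next} delivers the $g_{k,m+1}$,
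and \eqref{eq:corr} converts the copies into those coordinates of $W_{k-1,m}$
that later sweeps require.

\begin{theorem}\label{th:general}
Suppose that the basis $V_1,\dots,V_d$ has $\kappa$ nonzero structure constants.
Given $\beta_1,\dots,\beta_d$, all the $g_{k,m}$ with $m\le p$ can be computed in
$\OO(p^3\kappa+pd)$ flops.
\end{theorem}

\begin{proof}
Let the matrix of $\ad_{V_k}$ have $\kappa_k$ nonzero entries, so that
$\sum_k\kappa_k=\kappa$. Steps with $\kappa_k=0$ are skipped. Otherwise there are
$\OO(p^2)$ vectors $\ad_{V_k}^rW_{k-1,a}$ in \eqref{eq:Delta}. Each is computed
once, in $\OO(\kappa_k)$ flops, and has at most $\kappa_k$ nonzero coordinates.
The scalar coefficients cost $\OO(p^3)$ flops, the sums \eqref{eq:Delta} cost
$\OO(p^3\kappa_k)$, and the corrections \eqref{eq:corr} cost $\OO(p\kappa_k)$.
Finally, \eqref{eq:next} costs $\OO(d)$ flops per sweep.
\end{proof}

\section{The standard bases}\label{sec:bases}

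Let $e_i$ be the $i$th unit vector and $E_{ij}=e_ie_j^\T$. We call the two
ordered bases below, which are those of \citet{ci01}, \emph{standard}.

\head{The orthogonal group}
The basis of $\so(n)$ consists of $\Omega_{ij}=E_{ij}-E_{ji}$, $i<j$, in
lexicographic order. We write $\theta_{ij}$ for the coordinates and
$G_{ij}=\exp(\theta_{ij}\Omega_{ij})$ for the factors. These are plane rotations,
\[
  G_{ij}e_i=\cos\theta_{ij}\,e_i-\sin\theta_{ij}\,e_j,\qquad
  G_{ij}e_j=\sin\theta_{ij}\,e_i+\cos\theta_{ij}\,e_j .
\]
Rotations in disjoint planes commute, and two pairs with a common index are
comparable in the componentwise partial order. Consequently every ordering that
extends this partial order gives the same product. In particular, we may sort the
factors by $i+j$, or first by $j$ and then by $i$.

\head{The special linear group}
The basis of $\spl(n)$ consists of $E_{ij}$, $i\ne j$, in lexicographic order,
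followed by $D_i=E_{ii}-E_{i+1,i+1}$, $i=1,\dots,n-1$. Denote the coordinates by
$a_{ij}$ and $\gamma_i$. Let $A_+$ and $A_-$ be the strictly upper and strictly
lower triangular matrices with entries $a_{ij}$, and let
\[
  \Lambda=\exp\Bigl(\sum_i\gamma_iD_i\Bigr)=\diag(\lambda_1,\dots,\lambda_n),
  \qquad\text{so that}\qquad \gamma_i=\sum_{j\le i}\log\lambda_j .
\]
The factors with first index $i$ multiply to $I+\sum_{j\ne i}a_{ij}E_{ij}$.
Applying these matrices to a vector $x$ in the order $i=n,n-1,\dots,1$ produces
the vector $y$ with $y_i=x_i+\sum_{j<i}a_{ij}x_j+\sum_{j>i}a_{ij}y_j$. Hence,
whatever the values of the coordinates, the whole product equals
\begin{equation}\label{eq:slprod}
  (I-A_+)^{-1}(I+A_-)\Lambda .
\end{equation}
Equation \eqref{eq:skc} is therefore the triangular factorization
\begin{equation}\label{eq:XUL}
  X\e^{tB}=L,\qquad X=I-A_+,\qquad L=(I+A_-)\Lambda .
\end{equation}

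\begin{theorem}\label{th:cost}
Let $p\ge2$. In the standard bases the polynomials $\alpha_1,\dots,\alpha_d$ can
be computed in
\[
  (8p^2-19p+12)\binom n3+\OO(p^2n^2)
  \qquad\text{and}\qquad
  \tfrac12(p-1)(p+4)n^3+\OO(p^2n^2)
\]
flops for $\so(n)$ and $\spl(n)$, respectively. Forming the matrix $F_p(tB)$
takes at most $2n^3+\OO(pn^2)$ further flops.
\end{theorem}

\begin{proof}
In $\so(n)$ we use the sweeps. Let step $k$ belong to the plane $(i,j)$, and put
$c=\cos\theta_{ij}$, $s=\sin\theta_{ij}$. The coefficients of $c$ and $s$ follow,
as they are needed, from $c'=-s\theta_{ij}'$ and $s'=c\theta_{ij}'$, at a cost of
$\OO(p^2)$ flops per plane. Since $Y_{k-1}$ involves only indices $\ge i$, the
first $i-1$ rows and columns of $W_{k-1}$ vanish. Up to skew-symmetry, the only
nonzero entries of $\Delta_k$ are thus
\[
  (\Delta_k)_{il}=(c-1)x-sy,\qquad(\Delta_k)_{jl}=sx+(c-1)y,\qquad l>i,\quad l\ne j,
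\]
where $x=(W_{k-1})_{il}$ and $y=(W_{k-1})_{jl}$. There are $2\binom n3$ triples
$(i,j,l)$. As $s=\OO(t)$ and $c-1=\OO(t^2)$, each of them requires $4m-2$
multiplications and as many additions in sweep $m$, hence $4(p-1)^2$ flops in
all.

The correction \eqref{eq:corr} never affects $y$. It affects $x$ only in the
$\binom n3$ triples with $l<j$, and costs $p-2$ flops in each, being unnecessary
after the last sweep. In these same triples $x(0)=0$, which saves $2p-3$
multiplications and as many additions. The total is
$[\,8(p-1)^2+(p-2)-2(2p-3)\,]\binom n3$, as stated. When the product is
accumulated from the right, the rotation in the plane $(i,j)$ acts on a trailing
block of size $n-i+1$. This takes $\sum_i6(n-i)(n-i+1)\le2n^3$ flops.

In $\spl(n)$ we use \eqref{eq:XUL}. With $U_m=B^m/m!$, it reads
\[
  A_{+,m}+L_m=U_m-\sum_{r=1}^{m-1}A_{+,r}U_{m-r},\qquad m=1,\dots,p,
\]
and the two matrices on the left occupy complementary triangles. We need $p-1$
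full products, at $2n^3$ flops each, and $\frac12p(p-1)$ products with a
triangular factor, at $n^3$ flops each. The series $A_-$ and $\gamma_i$ follow
from $L$ by $\OO(n^2)$ divisions and logarithms of scalar series. By
\eqref{eq:slprod}, forming $F_p(tB)$ amounts to one triangular solve with $n$
right-hand sides.
\end{proof}

\section{Convergence}\label{sec:conv}

We replace $t$ by a complex variable $z$. Since $g_{k,m}$ is homogeneous of
degree $m$ in $B$, \emph{we assume in all proofs of this section that}
$\|B\|=1$. Three classical tools will be used.

The first is a coefficient estimate. If $h(z)=\sum_m h_mz^m$ is holomorphic in
$|z|<\rho$, then
\begin{equation}\label{eq:strip}
  |\Re h|<\frac\pi2\ \text{ in }|z|<\rho
  \quad\Longrightarrow\quad |h_m|\le2\rho^{-m},\quad m\ge1 .
\end{equation}
Indeed, for $r<\rho$ and a suitable real $\psi$ we have
$|h_m|r^m=\pi^{-1}\int_0^{2\pi}\Re h(r\e^{\ii\phi})\cos(m\phi+\psi)\,\mathrm d\phi\le2$.

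The second is the arc-length argument used by \citet{neh} in oscillation theory,
and by \citet{casas} and \citet{mn} for the Magnus series. For nonzero
$u,v\in\mathbb C^n$ let $\angle(u,v)=\arccos(\Re u^*v/(\|u\|\|v\|))$, the
spherical distance between $u/\|u\|$ and $v/\|v\|$. For any complex matrix $B$ of
norm one,
\begin{equation}\label{eq:angle}
  \angle(v,\e^{zB}v)\le|z| ,
\end{equation}
because the radial projection of $u(\tau)=\e^{\tau zB}v$, $0\le\tau\le1$, on the
unit sphere moves with speed at most $\|u'\|/\|u\|\le|z|$.

The third is the counterpart, for functions of exponential type, of the solution
by \citet{hc} of a problem of Tur\'an on polynomials; see also \citet{hor}. We
claim no novelty for it, but include a proof of the form that we need.

\begin{lemma}\label{lem:entire}
Let $f$ be entire, with $|f(z)|\le\mathrm{const}\cdot\e^{2|\Im z|}$. If $f(0)>0$
and $0\le f(x)\le f(0)$ for all real $x$, then $f$ has no zeros in $|z|<\pi/2$.
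\end{lemma}

\begin{proof}
The proof is given in the appendix.
\end{proof}

\head{The orthogonal group}
The angles can be read off from the QR factorizations of the leading blocks of
the product.

\begin{lemma}\label{lem:qr}
Let $U$ be the lexicographic product of the $G_{ij}$, with arbitrary complex
angles, and let $U_l$ be its leading $l\times l$ block. Then $U_l=Q_lT_l$, where
$Q_l^\T Q_l=I$, the matrix $T_l$ is upper triangular, and
\begin{align}
  (T_l)_{kk}&=\prod_{j>l}\cos\theta_{kj}, && k\le l,\label{eq:Tkk}\\
  (Q_l)_{lk}&=-\sin\theta_{kl}\prod_{i<k}\cos\theta_{il}, && k<l.\label{eq:Qlk}
\end{align}
\end{lemma}

\begin{proof}
Sorting the factors by their second index, we have $U=K_2K_3\cdots K_n$, where
$K_j=G_{1j}G_{2j}\cdots G_{j-1,j}$. The matrix $K_2\cdots K_l$ has the form
$Q_l\oplus I$ with $Q_l^\T Q_l=I$. Hence $U_l=Q_lT_l$, where $T_l$ is the leading
$l\times l$ block of $K_{l+1}\cdots K_n$. Now $K_je_i=e_i$ for $i>j$, while
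\[
  K_je_k\in\cos\theta_{kj}\,e_k+\operatorname{span}\{e_1,\dots,e_{k-1},e_j\},
  \qquad k<j .
\]
Applying $K_n,K_{n-1},\dots,K_{l+1}$ in turn to $e_k$, $k\le l$, we obtain
$(\prod_{j>l}\cos\theta_{kj})e_k$ plus a combination of $e_1,\dots,e_{k-1}$ and
$e_{l+1},\dots,e_n$. This proves that $T_l$ is upper triangular and satisfies
\eqref{eq:Tkk}. The last row of $Q_l$ is given by
$e_l^\T K_2\cdots K_l=e_l^\T K_l$, and \eqref{eq:Qlk} follows by repeated use of
$e_l^\T G_{il}=\cos\theta_{il}\,e_l^\T-\sin\theta_{il}\,e_i^\T$.
\end{proof}

\begin{theorem}\label{th:so}
Let $B\in\so(n)$, with the standard basis. Every $\theta_{ij}$ is holomorphic in
the disc $|z|\,\|B\|<\pi/2$ and satisfies $|\Re\theta_{ij}|<\pi/2$ there. Its
Taylor coefficients obey
\begin{equation}\label{eq:coef}
  |\theta_{ij,m}|\le2\left(\frac{2\|B\|}{\pi}\right)^{m},\qquad m\ge1 .
\end{equation}
For every $p\ge1$ and every real $t$ satisfying \eqref{eq:q},
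\begin{equation}\label{eq:errso}
  \|F_p(tB)-\e^{tB}\|\le(4n-6)\,\frac{q^{p+1}}{1-q}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\mathbb D=\{|z|<\pi/2\}$, $U=\e^{zB}$ and $N_l(z)=U_l^\T U_l$. We identify
$\mathbb C^l$ with the span of $e_1,\dots,e_l$ and denote by $P_l$ the orthogonal
projection on it. For nonzero $v\in\mathbb C^l$ define
\begin{equation}\label{eq:flv}
  f_{l,v}(z)=v^*N_l(z)v=v^*\e^{-zB}P_l\,\e^{zB}v .
\end{equation}
Since $B$ is real and skew-symmetric, $\|\e^{\pm zB}\|\le\e^{|\Im z|}$. Moreover,
for real $x$ the number $f_{l,v}(x)=\|P_l\e^{xB}v\|^2$ lies between $0$ and
$\|v\|^2=f_{l,v}(0)$. So $f_{l,v}$ satisfies the hypotheses of
Lemma~\ref{lem:entire}. These hypotheses are preserved by positive linear
combinations, whence
\begin{equation}\label{eq:cone}
  f_{l,v}(z)+\lambda f_{l',v'}(z)\ne0,\qquad z\in\mathbb D,\quad\lambda\ge0,
\end{equation}
for all $l,l'$ and all nonzero $v\in\mathbb C^l$, $v'\in\mathbb C^{l'}$.

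\emph{The pivots.}
Taking $\lambda=0$, we see that no leading block of $N_l(z)$ has a null vector
when $z\in\mathbb D$. Therefore
$N_l=R_l^\T\diag(\delta_{1l},\dots,\delta_{ll})R_l$, with $R_l$ unit upper
triangular, where $R_l$ and the pivots $\delta_{kl}$ are holomorphic in
$\mathbb D$ and the pivots do not vanish.

Fix $z\in\mathbb D$ and let $v=R_l(z)^{-1}e_k$. The $k$th entry of $v$ is $1$ and
its later entries vanish, whereas the $k$th entry of $N_l(z)v$ is
$\delta_{kl}(z)$ and its earlier entries vanish. Thus
$\delta_{kl}(z)=f_{l,v}(z)$. Since every pivot at $z$ has such a representation,
\eqref{eq:cone} implies
\begin{equation}\label{eq:slit}
  \frac{\delta_{k,l-1}(z)}{\delta_{kl}(z)}\notin(-\infty,0],\qquad
  z\in\mathbb D,\quad k<l .
\end{equation}

\emph{Continuation of the angles.}
Near $z=0$, Lemma~\ref{lem:qr} gives $N_l=T_l^\T T_l$. By uniqueness of the
triangular factorization,
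$T_l=\diag(\delta_{1l}^{1/2},\dots,\delta_{ll}^{1/2})R_l$, with the square roots
that equal $1$ at the origin. This formula continues $T_l$ to an invertible
holomorphic function in $\mathbb D$, and hence $Q_l=U_lT_l^{-1}$ continues as
well. By \eqref{eq:Tkk},
\[
  c_{kl}:=\cos\theta_{kl}=(T_{l-1})_{kk}/(T_l)_{kk}
\]
continues to a holomorphic function without zeros. By \eqref{eq:Qlk},
$s_{kl}:=\sin\theta_{kl}$ then continues holomorphically too. Integrating
$\theta_{kl}'=c_{kl}s_{kl}'-s_{kl}c_{kl}'$ continues $\theta_{kl}$ to
$\mathbb D$.

The identity $\cos^2\theta_{kl}=\delta_{k,l-1}/\delta_{kl}$ now holds throughout
$\mathbb D$. Since $\cos^2(\pm\frac\pi2+\ii y)=-\sinh^2y$, it follows from
\eqref{eq:slit} that $\Re\theta_{kl}$ never equals $\pm\pi/2$. As
$\theta_{kl}(0)=0$, we conclude that $|\Re\theta_{kl}|<\pi/2$, and
\eqref{eq:strip} gives \eqref{eq:coef}.

\emph{The error.}
By analytic continuation \eqref{eq:skc} holds in $\mathbb D$. For real $t$,
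truncation changes each angle by at most $2q^{p+1}/(1-q)$. Sort the factors by
$i+j$, as is done in parallel Givens elimination \citep{sk}. This splits the
product into $2n-3$ orthogonal matrices, each a direct sum of rotations in
disjoint planes. Each of them changes in norm by at most the largest change of an
angle, and a telescoping sum proves \eqref{eq:errso}.
\end{proof}

\head{The special linear group}
Here the continuation is easier, but the factors are not isometries even for real
$t$.

\begin{theorem}\label{th:sl}
Let $B\in\spl(n)$, with the standard basis. All the coordinates are holomorphic
in the disc $|z|\,\|B\|<\pi/2$. There is an absolute constant $C$ with the
following property: if $p\ge1$, the real number $t$ satisfies \eqref{eq:q}, and
\[
  \eta:=Cnp^2q^{p+1}(1-q)^{-5}\le1,
\]
then $\|F_p(tB)-\e^{tB}\|\le\eta$.
\end{theorem}

\begin{proof}
We write $\lesssim$ for inequality up to an absolute constant. Let
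$|z|=r<\pi/2$, $U=\e^{zB}$ and $\sigma=1/\cos r$. From \eqref{eq:angle} and
$\|U^{\pm1}\|\le\e^r$ we get
\[
  \Re v^*Uv\ge\mu\|v\|^2,\qquad v\in\mathbb C^n,\qquad\mu=\e^{-r}\cos r .
\]
All principal submatrices of $U$ are therefore nonsingular. Hence there is a
unique unit upper triangular $X$ for which $L=XU$ is lower triangular, and it is
holomorphic in $z$. This continues \eqref{eq:XUL} to the disc.

Let $x$ be the $i$th row of $X$. The shapes of $X$ and $L$ give
$\lambda_i=xUx^*$, so that
\[
  \mu\le\mu\|x\|^2\le\Re\lambda_i\le|\lambda_i|\le\|xU\|\le\e^r\|x\| .
\]
It follows that the rows of $X$ and $L$ have norm $\lesssim\sigma$, that
$|\lambda_i|^{\pm1}\lesssim\sigma$, and that the rows of $I+A_-=L\Lambda^{-1}$
have norm $\lesssim\sigma^2$. Moreover, $\log\lambda_i$ is holomorphic with
$|\Im\log\lambda_i|<\pi/2$. This proves the first assertion.

Next let $v$ be the $j$th column of $L^{-1}$, so that $Uv$ is the $j$th column of
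$X^{-1}$. The triangular shapes give $v^*Uv=\bar v_j$, whence $\|v\|\le1/\mu$ and
$\|Uv\|\lesssim\sigma$. Bounding the spectral norm by the Frobenius norm, we
obtain
\begin{equation}\label{eq:slb}
  \|A_\pm\|\lesssim\sqrt n\,\sigma^2,\qquad
  \|X^{-1}\|,\ \|L\|\lesssim\sqrt n\,\sigma,\qquad\|\Lambda\|\lesssim\sigma .
\end{equation}
On the circle $r=\frac\pi2\frac m{m+1}$ we have $\sigma\le m+1$, so Cauchy's
estimate yields $\|A_{\pm,m}\|\lesssim\sqrt n\,m^2(2/\pi)^m$. By
\eqref{eq:strip}, the $m$th coefficient of $\log\lambda_i$ has modulus at most
$2(2/\pi)^m$.

Now take $z=t$, so that $\sigma\le(1-q)^{-1}$, and put
\[
  \tau=\sum_{m>p}m^2q^m\lesssim p^2q^{p+1}(1-q)^{-3}.
\]
If $C$ is large, the hypothesis $\eta\le1$ makes $n\sigma^2\tau$ as small as we
please. A tilde marks matrices built from the truncated coordinates. Since the
$\log\lambda_i$ are linear in the $\gamma_i$, we have
\[
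  \|\tilde A_\pm-A_\pm\|\lesssim\sqrt n\,\tau,\qquad
  \|\Lambda^{-1}\tilde\Lambda-I\|\lesssim\tau .
\]
In particular $\|X^{-1}\|\,\|\tilde X-X\|\le\frac12$, and so
$\|\tilde X^{-1}\|\lesssim\sqrt n\,\sigma$. By \eqref{eq:slprod} and
\eqref{eq:XUL},
\[
  \tilde X\bigl(F_p(tB)-U\bigr)=(\tilde A_--A_-)\tilde\Lambda
  +L(\Lambda^{-1}\tilde\Lambda-I)+(\tilde A_+-A_+)U .
\]
By \eqref{eq:slb} the right-hand side has norm $\lesssim\sqrt n\,\sigma\tau$.
Therefore $\|F_p(tB)-U\|\lesssim n\sigma^2\tau$, which proves the theorem.
\end{proof}

\head{The Lorentz group}
Let $J$ be diagonal with entries $\pm1$ and let $\g=\{B:BJ+JB^\T=0\}$. For $i<j$
we take the basis element $\Omega_{ij}$ if $J_{ii}=J_{jj}$, and $E_{ij}+E_{ji}$
otherwise, in lexicographic order. For $\so(3,1)$ this is the basis of
\citet{ci01}, up to the exchange of two adjacent commuting elements.

\begin{proposition}
In this basis $|g_{k,m}|\le2(4\|B\|/\pi)^m$. In particular, $F_p(tB)\to\e^{tB}$
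as $p\to\infty$ whenever $|t|\,\|B\|<\pi/4$.
\end{proposition}

\begin{proof}
Conjugation by the unitary diagonal matrix $J^{1/2}$ turns $B$ into a complex
skew-symmetric matrix of the same norm, and each basis element into $\Omega_{ij}$
or $\pm\ii\Omega_{ij}$. We may thus consider the angles $\theta_{ij}$ of a complex
skew-symmetric $B$. In the proof of \eqref{eq:coef} the reality of $B$ was used
only for \eqref{eq:cone}, so it is enough to establish \eqref{eq:cone} in
$|z|<\pi/4$.

Let $u=\e^{zB}v$ and $w=P_lu$. Then $\Re v^*w=\Re v^*u>0$ and $\|w\|\le\|u\|$,
whence $\angle(v,w)\le\angle(v,u)\le|z|$. A second use of \eqref{eq:angle} gives
$\angle(v,\e^{-zB}w)\le2|z|<\pi/2$. Thus every function \eqref{eq:flv} has
positive real part in $|z|<\pi/4$.
\end{proof}

We do not claim that $\pi/4$ is sharp.

\head{Split semisimple groups}
Let $\g$ be split semisimple, for instance a real symplectic algebra or a split
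exceptional one. Suppose that it is represented so that the positive root vectors
are strictly upper triangular, the Cartan subalgebra is diagonal and the negative
root vectors are strictly lower triangular. Every representation takes this form
in a suitably ordered basis of weight vectors. We list a Chevalley basis in these
three groups, in any order within each group.

\begin{proposition}
In such a basis all the coordinates are holomorphic in $|z|\,\|B\|<\pi/2$. In
particular, $F_p(tB)\to\e^{tB}$ as $p\to\infty$ whenever $|t|\,\|B\|<\pi/2$.
\end{proposition}

\begin{proof}
Near $z=0$ the three groups of factors multiply to a unit upper triangular, a
diagonal and a unit lower triangular matrix. By uniqueness these are $X^{-1}$,
$\Lambda$ and $\Lambda^{-1}L$. The proof of Theorem~\ref{th:sl} shows that they,
and $\log\Lambda$, are holomorphic in the disc. The Cartan coordinates are linear
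in $\log\Lambda$. The logarithm of a unit triangular matrix is a polynomial in its
entries. By the BCH formula, the coefficient of a root vector in $\log X^{-1}$ is
the corresponding coordinate plus a polynomial in the coordinates of positive
roots of smaller height. By induction on the height, these coordinates are
polynomials in the entries of $X^{-1}$. The negative roots are treated in the same
way.
\end{proof}

These arguments do not cover real bases of $\mathfrak{su}(n)$, for which we leave
the question of a dimension-independent radius open.

\section{Ordering the basis}

Define the \emph{radius} $\rho$ of an ordered basis as the infimum, over all $k$
and all $B\in\g$ with $\|B\|=1$, of the radius of convergence of $g_k$. It limits
the rate in any error bound of the above type. Indeed, suppose that
$\|F_p(tB)-\e^{tB}\|\le c_p(|t|\,\|B\|/\rho')^{p+1}$ for all $B$, all $p$ and all
sufficiently small $t$, where $c_p^{1/p}\to1$. Letting $t\to0$ in
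\eqref{eq:lead} bounds the coefficients $g_{k,p+1}$ and shows that
$\rho'\le\rho$.

\begin{theorem}\label{th:sharp}
The standard bases of $\so(n)$, $n\ge3$, and of $\spl(n)$, $n\ge2$, have radius
exactly $\pi/2$, and every reordering of them has radius at most $\pi/2$. If
$n\ge4$ is a power of two, some reordering of the standard basis of $\spl(n)$ has
radius at most $2n^{-1/4}$.
\end{theorem}

\begin{proof}
The lower bounds are in Theorems \ref{th:so} and \ref{th:sl}. For the upper
bounds, note that if $B$ lies in a subalgebra spanned by basis elements, then all
the other coordinates vanish, by uniqueness. So it suffices to consider $\so(3)$
and $\spl(2)$.

In $\so(3)$ every ordering is lexicographic after relabelling the indices and
changing signs. Let $B=b\Omega_{12}+a\Omega_{13}$, with $a^2+b^2=1$ and $0<a<1$.
Then $\|B\|=1$ and $\e^{zB}e_1=\cos z\,e_1-\sin z\,(be_2+ae_3)$. Comparing with
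$G_{12}G_{13}e_1$, we get $\sin\theta_{13}=a\sin z$. At
$z_0=\frac\pi2+\ii\operatorname{arcosh}(1/a)$ the right-hand side equals $1$ and
has nonzero derivative. This is impossible if $z_0$ lies inside the disc of
convergence of $\theta_{13}$, since then $\cos\theta_{13}(z_0)=0$. Letting
$a\to1$ gives $\rho\le\pi/2$.

In $\spl(2)$ let $B=E_{12}-E_{21}$, so that both diagonal entries of $\e^{zB}$
equal $\cos z$. If $E_{12}$ precedes $E_{21}$, the $(2,2)$ entry of the product
\eqref{eq:skc} is $\e^{-\gamma_1}$, wherever $D_1$ is placed. Otherwise its
$(1,1)$ entry is $\e^{\gamma_1}$. Hence $\gamma_1=\mp\log\cos z$ and
$\rho\le\pi/2$.

For the last assertion write $n=2\nu$, let $H_0$ be a Hadamard matrix of size
$\nu/2$, and let $P$ be the $\nu\times\nu$ matrix with all entries $1/\nu$. Put
\[
  H=\frac1{\sqrt n}\begin{bmatrix}H_0&-H_0\\-H_0&H_0\end{bmatrix},\qquad
  B=\begin{bmatrix}0&H\\P&0\end{bmatrix}.
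\]
Then $\|H\|=\|P\|=1$ and $HP=PH=0$, so that $\|B\|=1$ and $\e^{zB}=I+zB$. Split
$H=H_++H_-$ into its positive and its negative entries. We order the $E_{ij}$ in
five groups: the positions of $H_+$ in the upper right block, the lower left
block, the lower right block, the positions of $H_-$ in the upper right block,
and the upper left block. The $D_i$ come last. For small $z$, multiplication
confirms that
\[
  \e^{zB}=
  \begin{bmatrix}I&zH_+\\0&I\end{bmatrix}
  \begin{bmatrix}I&0\\K&I\end{bmatrix}
  \begin{bmatrix}I&0\\0&M_2\end{bmatrix}
  \begin{bmatrix}I&zH_-\\0&I\end{bmatrix}
  \begin{bmatrix}M_1&0\\0&I\end{bmatrix},
\]
where $M_1=I-z^2H_+P$, $K=zPM_1^{-1}$ and $M_2=I-zKH_-$.

Using coordinates of the second kind in $\gl(\nu)$, write each $M_i$ as a product
of off-diagonal factors, in the prescribed order, followed by a diagonal matrix
$\Lambda_i$. Moving $\Lambda_2$ to the far right replaces $H_-$ by
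$H_-\Lambda_2^{-1}$, which has the same zero pattern. We have thus found the
factorization \eqref{eq:skc}, with $\Lambda=\Lambda_1\oplus\Lambda_2$. Since $P$
has rank one,
\[
  \e^{\gamma_\nu}=\det\Lambda_1=\det M_1
  =1-z^2\operatorname{tr}(H_+P)=1-\tfrac14\sqrt n\,z^2 .
\]
The radius of convergence of $\gamma_\nu$ is therefore $2n^{-1/4}$.
\end{proof}

\section{Time-symmetric approximants}

\citet{ci01} obtain time symmetry from a palindromic product of $2d-1$
exponentials with odd polynomial coefficients. We keep the same sequence of basis
elements, but choose the coefficients by the classical composition of a method
with its adjoint \citep[Chapter~II]{hlw}:
\[
  S_p(tB)=F_p(\tfrac12tB)\,F_p(-\tfrac12tB)^{-1}.
\]
The factor belonging to $V_k$ has the coefficient $\alpha_k(t/2)$ on the left and
$-\alpha_k(-t/2)$ on the right, and the two middle factors merge. Only one set of
polynomials has to be computed.

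\begin{theorem}\label{th:sym}
The approximant $S_p$ satisfies $S_p(tB)S_p(-tB)=I$, and has order at least $p+1$
when $p$ is odd. Let $t$ be real and $\hat q=|t|\,\|B\|/\pi<1$. In the standard
basis of $\so(n)$,
\begin{equation}\label{eq:errsym}
  \|S_p(tB)-\e^{tB}\|\le(8n-12)\,\frac{\hat q^{\,p+1}}{1-\hat q},
\end{equation}
and for $p\ge2$ the matrix $S_p(tB)$ can be formed in
$\frac16(8p^2-19p+36)n^3+\OO(p^2n^2)$ flops. In the standard basis of $\spl(n)$,
the error bound of Theorem~\ref{th:sl} holds for $S_p$, with $\hat q$ in place of
$q$ and a larger absolute constant.
\end{theorem}

\begin{proof}
Time symmetry is immediate from the definition. With $E=\sum_kg_{k,p+1}V_k$,
formula \eqref{eq:lead} gives
\[
  S_p(tB)=\e^{tB}-\bigl[(t/2)^{p+1}-(-t/2)^{p+1}\bigr]E+\OO(t^{p+2}),
\]
and the bracket vanishes for odd $p$.

In $\so(n)$ all the matrices are orthogonal, so the error is at most the sum of
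the errors \eqref{eq:errso} at $\pm t/2$. In $\spl(n)$ we have
$\|\e^{\pm tB/2}\|\le\e^{\pi/2}$. Once the errors at $\pm t/2$ are below
$\frac12\e^{-\pi/2}$, a Neumann series bounds the error of $S_p$ by an absolute
constant times their sum.

If the product of rotations is accumulated from the middle outwards, each
rotation in a plane $(i,j)$ again acts on a trailing block of size $n-i+1$. This
takes at most $4n^3$ flops, to which we add the cost of the polynomials from
Theorem~\ref{th:cost}.
\end{proof}

The leading terms of the cost in $\so(n)$ are collected below. All the methods
use the same basis. The last row refers to the compositions of $3$, $7$ and $15$
Strang splittings due to \citet{yos}, at $4n^3$ flops each.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|ccc}
  \text{order} & 4 & 6 & 8\\\hline
  S_3,\ S_5,\ S_7 & 8\frac12n^3 & 23\frac12n^3 & 49\frac16n^3\\
  \text{symmetric SKC of Celledoni and Iserles} & 11\frac12n^3 & - & -\\
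  \text{composition of Strang splittings} & 12n^3 & 28n^3 & 60n^3
\end{array}
\]

\section{Banded matrices}

For tridiagonal $B$, \citet{ci01} found the factors of the second-order
approximant in $\OO(n)$ flops. We extend this to every order and bandwidth. A
matrix has \emph{half-bandwidth} $s$ if its $(i,j)$ entry vanishes whenever
$|i-j|>s$.

\begin{theorem}\label{th:band}
Let $B\in\so(n)$ or $B\in\spl(n)$ have half-bandwidth $s\ge1$. In the standard
basis, the coefficient of $t^m$ in $\theta_{ij}$, or in $a_{ij}$, vanishes when
$|i-j|>ms$. Consequently $F_p(tB)$ and $S_p(tB)$ have $\OO(psn)$ factors
different from the identity. These factors can be computed, and applied to a
vector, in $\OO(p^4s^2n)$ flops.
\end{theorem}

\begin{proof}
Let $\mathcal A$ be the set of matrix power series whose $m$th coefficient has
half-bandwidth $ms$ for every $m\geq0$. It is an algebra, it contains the
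exponentials of its elements without constant term, and it is invariant under
$t\,\mathrm d/\mathrm dt$. In particular $\e^{tB}\in\mathcal A$. If the first
assertion holds in all degrees below $m$, then $F_{m-1}(tB)\in\mathcal A$. By
\eqref{eq:lead} the matrix $\sum_kg_{k,m}V_k$ then has half-bandwidth $ms$, which
is the assertion in degree $m$.

It follows that $Y_k^{\pm1}$, $tW_k$ and $t\Delta_k$ belong to $\mathcal A$. All
the matrices in the sweeps $m\le p-1$ of Section~\ref{sec:rec} thus have
half-bandwidth $ps$, and the steps with $|i-j|>ps$ can be skipped. Each of the
$\OO(psn)$ remaining steps is a conjugation that involves at most two rows and
two columns, hence $\OO(ps)$ entries. Each entry requires a bounded number of
products of scalar series, which amounts to $\OO(p^2)$ flops over all the sweeps.
Evaluating the polynomials and applying the factors to a vector adds
$\OO(p^2sn)$ flops.
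\end{proof}

If the basis is allowed to depend on $B$, a dense skew-symmetric matrix can be
made banded first. The idea of preceding a Lie-group splitting by such a
similarity transformation is due to \citet{iz}. In the present setting it makes
the coefficient of $n^3$ independent of the order.

\begin{corollary}
Let $B\in\so(n)$ and let $B=QTQ^\T$ be its Householder reduction to tridiagonal
form. The matrices $QF_p(tT)Q^\T$ and $QS_p(tT)Q^\T$ lie in $\mathrm{SO}(n)$, and
approximate $\e^{tB}$ within the bounds \eqref{eq:errso} for $q<1$ and
\eqref{eq:errsym} for $\hat q<1$, respectively. Either can be computed from $B$ in
$\frac{14}3n^3+\OO(pn^2+p^4n)$ flops.
\end{corollary}

\begin{proof}
The bounds hold because $T\in\so(n)$, $\|T\|=\|B\|$ and $Q$ is orthogonal. As in
the symmetric case, the reduction and the formation of $Q$ take
$\frac43n^3+\OO(n^2)$ flops each \citep{gvl}. By Theorem~\ref{th:band}, the
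$\OO(pn)$ rotations are found in $\OO(p^4n)$ flops. Applying them to $Q$ takes
$\OO(pn^2)$ flops, and the final multiplication by $Q^\T$ takes $2n^3$.
\end{proof}

\appendix
\section{Appendix}

We prove Lemma~\ref{lem:entire} by the usual device of comparing $f$ with a
function that oscillates between the extreme admissible values.

\begin{proof}[Proof of Lemma~\ref{lem:entire}]
We may assume that $f(0)=1$. Suppose that $f(a+\ii b)=0$, where
$0<r=\sqrt{a^2+b^2}<\pi/2$, and put $\varphi(w)=f(w+a)$. Then
$\varphi(w)/(w^2+b^2)$ is entire. Indeed, if $b\ne0$ then $\varphi$ vanishes at
both $\pm\ii b$, because it is real on the real axis. If $b=0$, its zero at the
origin is at least double, because it is nonnegative on the real axis.

Let $s^2=w^2+b^2$. The functions $\sin^2s$ and $s\sin2s$ are even in $s$, hence
entire in $w$. Consider
\[
  h(w)=\frac{\varphi(w)-\sin^2s}{s\sin2s}.
\]
Its singularities at the roots of $w^2+b^2$ are removable. The other zeros of the
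denominator are $\pm w_k$, where $w_k=(k^2\pi^2/4-b^2)^{1/2}>0$ and $k\ge1$. The
derivative of the denominator there is $\pm2(-1)^kw_k$. Hence these are at most
simple poles of $h$, with residues $\pm m_k^\pm/(2w_k)$, where
\[
  m_k^\pm=\begin{cases}\varphi(\pm w_k),&k\text{ even},\\
  1-\varphi(\pm w_k),&k\text{ odd}.\end{cases}
\]
By hypothesis $m_k^\pm\ge0$.

Let $\Gamma_N$ be the boundary of the square $|\Re w|,|\Im w|\le(2N+1)\pi/4$. On
$\Gamma_N$ we have $|\sin2w|\ge c\,\e^{2|\Im w|}$, with $c>0$ independent of $N$,
and we can choose $s=w+\OO(1/N)$. For large $N$ it follows that
$|\sin2s|\ge\frac12c\,\e^{2|\Im w|}$. The numerator of $h$ is
$\OO(\e^{2|\Im w|})$, so $h=\OO(1/N)$ on $\Gamma_N$.

Put $\xi=-a$. Since $r<\pi/2$, we have $|\xi|<w_1$. The integral of
$h(w)/(w-\xi)$ over $\Gamma_N$ tends to zero, and the residue theorem gives
\[
  h(\xi)=-\sum_{k=1}^\infty\frac1{2w_k}
  \left(\frac{m_k^+}{w_k-\xi}+\frac{m_k^-}{w_k+\xi}\right)\le0 .
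\]
However, at $w=\xi$ we have $\varphi=1$ and $s=r$, so that
$h(\xi)=\cos^2r/(r\sin2r)>0$. This contradiction proves the lemma.
\end{proof}

\end{document}
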